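# Differentially Private Summation with Randomness Doubly Logarithmic in the Universe Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonne, Su, and Vadhan showed that $d$ counting queries can be released under pure differential privacy with $\log_2 d+O(1)$ random bits in expectation. We show that when the rows come from a universe of at most $N$ possible values, $O(\log\log N+\log(1/\varepsilon))$ bits suffice, whatever the number of queries or rows. The error is that of any given $(\varepsilon/80)$-private mechanism, plus a small additive term. For constant $\varepsilon$, a histogram with $d$ cells can thus be released with asymptotically optimal error from $O(\log\log d)$ bits.

For unrestricted rows in $\{0,1\}^d$, we show that $2\log_2(1/\varepsilon)+O(\log\log d)$ bits suffice if the error may be superpolynomial in $d$ (it remains independent of the number of rows). Together with a lower bound, this determines the randomness needed for bounded error, with failure probability at most $1/\log_2 d$. It is $\log_2\min\{d,1/\varepsilon^2,1/\delta\}$, up to an additive $O(\log\log d)$. The main tool is a lemma on choosing labels from arbitrary dense lists on the integer lattice so that few labels appear in any small ball. The mechanisms it yields are not computationally efficient.

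## 1 Introduction

A differentially private (DP) mechanism [DMNS06] must toss coins, and in large deployments the coins are a real expense [GL20]. Canonne, Su, and Vadhan [CSV25] asked how few are needed, taking *summation* as their test case. The dataset $x$ consists of rows $x_1,\dots,x_n$ from a universe $\mathcal X\subseteq\{0,1\}^d$, and the goal is to estimate $\mathrm{sum}(x)=\sum_j x_j$. They treat $\mathcal X=\{0,1\}^d$. A smaller $\mathcal X$ describes a fixed workload of $d$ counting queries. For example, $\mathcal X=\{e_1,\dots,e_d\}$ is the task of releasing a *histogram*.

A mechanism $M$ is $(\alpha,\beta)$-*accurate* if, on every dataset, its $\ell_\infty$ error exceeds $\alpha$ with probability at most $\beta$. Its *expected randomness complexity* $R(M)$ is the supremum over datasets of the expected number of random bits it reads.

The main theorem of [CSV25] gives an $\varepsilon$-DP mechanism with $R(M)\le\log_2 d+O(1)$ and error $\tilde O(d^2)/\varepsilon$. Ghentiyala, Kamath, Kumar, and Manurangsi [GKKM26] reduced the error to the optimal $O(d/\varepsilon)$, using $O(\log d)$ bits. The matching lower bound of [CSV25] on the number of bits assumes $\varepsilon\le 1/d$, and both papers leave larger $\varepsilon$ open. This is the question we study:

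> For moderate $\varepsilon$, can $d$ counts be released with far fewer than $\log_2 d$ random bits?

**Our results.** We bound the randomness in terms of the size of the universe, with no dependence on the number of queries. Throughout, $d\ge4$ and $\varepsilon\in(0,1]$, and implied constants are absolute. All upper bounds are in the unbounded DP setting.

**Theorem 1.1** (Informal; see Corollary 3.2). *Let $N=\max\{|\mathcal X|,4\}$. Suppose some $(\varepsilon/80)$-DP mechanism, using any amount of randomness, is $(\alpha,1/2)$-accurate for summation over $\mathcal X$. Then there is an $\varepsilon$-DP mechanism $M$ with*
$$R(M)=O\big(\log\log N+\log(1/\varepsilon)\big)$$
*that, for every $\beta\in(0,1]$, is $(\alpha',\beta)$-accurate with*
$$\alpha'=\alpha+O\!\left(\frac{\log\log N+\log(1/(\varepsilon\beta))}{\varepsilon}\right).$$

For constant $\varepsilon$ and $\beta$, this compares with earlier work as follows.

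| Source | Rows | Error | Expected random bits |
|---|---|---|---|
| [CSV25] | arbitrary | $O(d^2\log d)$ | $\log_2 d+O(1)$ |
| [GKKM26] | arbitrary | $O(d)$ | $O(\log d)$ |
| Theorem 1.1 | $N$ possible values | $O(d)$ | $O(\log\log N)$ |
| Theorem 1.1 | at most $\Delta$ ones | $O(\Delta\log d)$ | $O(\log\Delta+\log\log d)$ |
| Theorem 1.1 | histogram | $O(\log d)$ | $O(\log\log d)$ |

The third line recovers the second when $N=2^d$, and uses $o(\log d)$ bits whenever $N=2^{d^{o(1)}}$. In the last line, the error is optimal for pure DP even with unlimited randomness, by the standard packing bound [HT10; Vad17].

On the full universe, we go below $\log_2 d$ bits at a cost in accuracy.

**Theorem 1.2** (Informal; see Corollary 3.3). *For $\mathcal X=\{0,1\}^d$ and every $\ell\in[d]$, there is an $\varepsilon$-DP mechanism $M$ with*
$$R(M)\le 2\log_2(\ell/\varepsilon)+O(\log\log d)$$
*that, for every $\beta\ge1/\mathrm{poly}(d)$, is $(\alpha,\beta)$-accurate with $\alpha=d\,2^{\lceil d/\ell\rceil}+\tilde O(d^2)/\varepsilon$.*

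The term $2\log_2(1/\varepsilon)$ is necessary until it reaches $\log_2 d$. Allowing approximate DP as well, we obtain the following characterization.

**Theorem 1.3** (Informal; see Corollaries 4.2 and 4.3). *Let $0<\beta\le1/\log_2 d$. Let $R^*$ be the infimum of $R(M)$ over the $(\varepsilon,\delta)$-DP mechanisms for summation over $\{0,1\}^d$ that are $(\alpha,\beta)$-accurate for some finite $\alpha$. Then*
$$-O(1)\ \le\ R^*-\log_2\min\{d,\,1/\varepsilon^2,\,1/\delta\}\ \le\ O(\log\log d).$$
*The lower bound also holds for bounded DP on $n$ rows, whenever $\alpha<n/2$.*

So the lower bound $\log_2 d-O(1)$ of [CSV25] extends to $\varepsilon\le1/\sqrt d$ and $\delta\le1/d$. As a statement about all nontrivially accurate mechanisms, it fails once $\varepsilon$ exceeds $1/\sqrt d$ by a sufficiently large power of $\log d$. We do not settle whether $o(\log d)$ bits suffice for *polynomial* error on the *full* universe.

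**Connection to geometry.** The mechanisms of [CSV25; GKKM26] round the sum using a secluded partition of $\mathbb R^d$ [WDPRV22; WDPRV23]. In any partition of $\mathbb R^d$ into uniformly bounded cells, there are arbitrarily small balls meeting $d+1$ cells, and this accounts for the $\log_2 d$.

We partition the discrete space of datasets instead. It is part of the lattice $\mathbb Z^N$ with the $\ell_1$ metric, where a ball of radius $r$ has at most $(2N+1)^r$ points. Suppose each lattice point has a list containing a constant fraction of $m$ labels. Lemma 3.7 shows that every point can choose from its list so that each ball of radius $r$ sees only $O(r^2\log^4(Nm))$ labels. The lists of different points may be completely unrelated.

**Related work.** Ghentiyala [Ghe25] gave a polynomial-time mechanism with nearly the tradeoff of [CSV25], and [GKKM26] gave one with error $O(d\log d/\varepsilon)$ and $O(\log d)$ bits. Kalinin and Pagh [KP26] count public and private random bits separately. Liu, Chen, Özgür, and Li [LCÖL24] use unlimited shared randomness to compress an arbitrary private mechanism, with a constant-factor loss in privacy. In our model all random bits are counted.

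On the combinatorial side, Mirzakhani and Vondrák [MV16] exhibited a discrete version of Sperner's problem in which every cell can have few colors. Dranishnikov and Sapir [DS10, Question 3.9] asked how the dimension of $\mathbb Z^N$ at a fixed $\ell_1$ scale grows with $N$.

**Overview of the proofs.** Correlated sampling turns a pure DP mechanism into a random deterministic function of the dataset. For each fixed dataset, with constant probability, this function is accurate there and takes few values nearby. We fix polynomially many such functions on each of a family of large cubes, so that every dataset has a dense list of functions that work for it. Lemma 3.7 then assigns one function to each dataset, using only polylogarithmically many in any neighborhood. The exponential mechanism smooths the resulting deterministic map into a private one with small entropy.

To prove Lemma 3.7, we give each label a slowly varying Gaussian field and call the label active where its field is high. A typical point has an active label in its list and few active labels nearby. The exceptional points form small clusters, as in the algorithmic local lemma of Beck [Bec91] and Alon [Alo91]. Each cluster is then repaired with its own small hitting set of labels.

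For the lower bound, Lebesgue's covering theorem gives a product distribution on datasets under which the output has high entropy. Such arguments are familiar from replicability [CMY23; DPVV23]. Privacy limits how much of this entropy can come from the dataset, by a mutual-information bound of the kind used in [DJW13]. The rest must come from the coins. Hopkins and Moran [HM25] give a related general reduction from low-randomness privacy to stability.

**Directions for future work.** The main remaining question is the one noted above: for constant $\varepsilon$ and unrestricted rows, does polynomial error require $\Omega(\log d)$ bits? We also do not know whether the $\log\log d$ gap in Theorem 1.3 can be removed. Finally, our proofs use the local lemma and compactness, and it would be interesting to match the bound for histograms in polynomial time.

## 2 Preliminaries

### 2.1 Differential Privacy

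A mechanism $M$ is $(\varepsilon,\delta)$-*DP* if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$ for all adjacent datasets $x,x'$ and all events $S$. When $\delta=0$ we call it $\varepsilon$-*DP*. In *unbounded* DP, adjacent datasets differ by inserting or deleting a row. In *bounded* DP, the number $n$ of rows is fixed and adjacent datasets differ in one row.

The *histogram* of a dataset counts its rows of each type. It is a point of $\mathcal H=\mathbb Z_{\ge0}^{\mathcal X}$. We give $\mathcal H$ the $\ell_1$ metric and write $B(h,\rho)$ for its closed balls. Datasets that are adjacent in the unbounded sense have histograms at distance at most $1$. Conversely, histograms at distance $1$ give adjacent datasets when their rows are listed in sorted order.

Since the sum depends only on the histogram, we may regard unbounded-DP mechanisms as taking inputs in $\mathcal H$. If $M$ is $\varepsilon$-DP with countable range and $p_h(y)=\Pr[M(h)=y]$, then
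$$p_{h'}(y)\le e^{\varepsilon\|h-h'\|_1}\,p_h(y)\qquad\text{for all }h,h',y. \tag{1}$$

We use two standard mechanisms.

**Lemma 2.1** ([DMNS06; HT10; SU16]). *Summation over $\mathcal X\subseteq\{0,1\}^d$ has an $\varepsilon$-DP mechanism that is $(2d/\varepsilon,1/2)$-accurate. If every row has at most $\Delta$ ones, it also has one that is $(\Delta\ln(2d)/\varepsilon,1/2)$-accurate.*

The first adds noise $\eta$ with density proportional to $e^{-\varepsilon\|\eta\|_\infty}$, for which $\mathbb E\|\eta\|_\infty=d/\varepsilon$. The second adds independent Laplace noise of scale $\Delta/\varepsilon$ to each coordinate.

### 2.2 Randomness Complexity

As in [CSV25; GKKM26], a mechanism reads fair coins one at a time and halts with probability $1$. Its computation is otherwise unrestricted. Let $H(M)=\sup_x H(M(x))$, where $H$ is Shannon entropy in bits.

**Lemma 2.2** (Knuth and Yao [KY76]). *Every mechanism satisfies $R(M)\ge H(M)$. Every mechanism with countable range has an implementation with the same output distributions and $R(M)\le H(M)+2$.*

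### 2.3 Rounding Schemes on the Space of Datasets

The following is a discrete analogue of the multi-scale secluded partitions of [GKKM26].

**Definition 2.3.** A function $f\colon\mathcal H\to\mathcal Y$ is a $(K,\kappa)$-*rounding scheme* if $|f(B(h,\rho))|\le Ke^{\kappa\rho}$ for all $h\in\mathcal H$ and $\rho\ge0$.

We also need two classical results.

**Lemma 2.4** (Lovász local lemma; see [AS16]). *Consider finitely many events, each of probability at most $p$. Suppose each is mutually independent of all the events outside a set of at most $b$ events that includes itself. If $epb\le1$, then with positive probability none of them occurs.*

**Lemma 2.5** (Lebesgue's covering theorem; see [HW41]). *Suppose finitely many closed sets cover a $k$-dimensional cube and none meets two opposite faces. Then some point lies in at least $k+1$ of the sets.*

## 3 Upper bounds for summation

Our upper bounds follow from a theorem about arbitrary tasks. A task specifies a set $A(h)$ of acceptable outputs for each histogram $h$.

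**Theorem 3.1.** *Let $\mathcal X$ be a finite set, $N\ge\max\{|\mathcal X|,4\}$ an integer, $\varepsilon_0\in[1/N,1]$, and $a\ge1$. Suppose $M_0$ is an $\varepsilon_0$-DP mechanism on $\mathcal H$ with countable range, and $\Pr[M_0(h)\in A(h)]\ge1/2$ for all $h$. Then there is an $(80a\varepsilon_0)$-DP mechanism $M$ with*
$$R(M)\le\Big(1+\frac1a\Big)\big(2\log_2(1/\varepsilon_0)+6\log_2\log_2N\big)+O(1).$$
*For all $h$ and $\beta\in(0,1]$, with probability at least $1-\beta$, the output $M(h)$ lies in $A(h')$ for some $h'$ with*
$$\|h-h'\|_1=O\!\left(\frac{\log\log N+\log(1/(\varepsilon_0\beta))}{a\varepsilon_0}\right).$$

We first derive its consequences.

**Corollary 3.2.** *Let $\mathcal X\subseteq\{0,1\}^d$ and $N=\max\{|\mathcal X|,4\}$. Suppose summation over $\mathcal X$ has an $(\varepsilon/80)$-DP mechanism that is $(\alpha,1/2)$-accurate. Then it has an $\varepsilon$-DP mechanism $M$ with $R(M)=O(\log\log N+\log(1/\varepsilon))$ that, for every $\beta\in(0,1]$, is $(\alpha',\beta)$-accurate with*
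$$\alpha'=\alpha+O\!\left(\frac{\log\log N+\log(1/(\varepsilon\beta))}{\varepsilon}\right).$$
*One can always take $\alpha=O(d/\varepsilon)$. If rows have at most $\Delta$ ones, then $|\mathcal X|\le(d+1)^\Delta$ and one can take $\alpha=O(\Delta\log d/\varepsilon)$.*

*Proof.* Obtain $M_0$ by rounding the given mechanism's output to $\mathbb Z^d$. Let $A(h)$ be the set of integer vectors within $\ell_\infty$ distance $\alpha+1/2$ of $\mathrm{sum}(h)$. Apply Theorem 3.1 with $a=1$, $\varepsilon_0=\varepsilon/80$, and $\max\{N,\lceil80/\varepsilon\rceil\}$ in place of $N$. The accuracy bound follows from $\|\mathrm{sum}(h)-\mathrm{sum}(h')\|_\infty\le\|h-h'\|_1$. The stated values of $\alpha$ come from Lemma 2.1. $\square$

**Corollary 3.3.** *For every $\ell\in[d]$, summation over $\{0,1\}^d$ has an $\varepsilon$-DP mechanism $M$ with*
$$R(M)\le2\log_2(\ell/\varepsilon)+8\log_2\log_2d+O(1)$$
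*that, for every $\beta\in(0,1]$, is $(\alpha,\beta)$-accurate with*
$$\alpha=d\,2^{\lceil d/\ell\rceil}+O\!\left(\frac{d^2\log d\cdot\log(d/\beta)}{\varepsilon}\right).$$

*Proof.* If $\ell/\varepsilon\ge\sqrt d$, use [CSV25, Corollary 3.2], which gives $R(M)\le\log_2d+O(1)$ and error $O((d\log(d/\beta)+d^2\log d)/\varepsilon)$. So assume $\ell/\varepsilon<\sqrt d$. We reduce to a histogram with $d$ cells.

Split $[d]$ into $\ell$ blocks of size at most $\lceil d/\ell\rceil$. For a block $I$ and $u\in\{0,1\}^I$, let $n_{I,u}(x)$ count the rows whose restriction to $I$ is $u$. For $i\in I$, set
$$z_i(x)=\sum_{u\in\{0,1\}^I}u_i\left\lfloor\frac{n_{I,u}(x)+i-1}{d}\right\rfloor .$$
Each floor, multiplied by $d$, is within $d$ of $n_{I,u}(x)$. Hence $\|d\cdot z(x)-\mathrm{sum}(x)\|_\infty\le d\,2^{\lceil d/\ell\rceil}$.

Inserting a row increases one counter per block by $1$. The offsets $i-1$ are distinct modulo $d$, so that counter's floor changes for at most one $i$. Thus $z(x)$ moves by at most $\ell$ in $\ell_1$.

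Apply Theorem 3.1 to histograms with $d$ cells, with
$$a=\log_2d,\qquad \varepsilon_0=\frac{\varepsilon}{80a\ell},\qquad N=80d^2.$$
Take $M_0$ to be the Laplace mechanism rounded to integers, and let $A(h)$ consist of the integer vectors within $\ell_\infty$ distance $\ln(2d)/\varepsilon_0+1/2$ of $h$. We obtain an $(\varepsilon/\ell)$-DP mechanism $M_1$ with error $O(\log(d/\beta)/\varepsilon_0)$. By (1), $M(x)=d\cdot M_1(z(x))$ is $\varepsilon$-DP, and it has the stated accuracy.

Finally,
$$2\log_2(1/\varepsilon_0)+6\log_2\log_2N=2\log_2(\ell/\varepsilon)+8\log_2\log_2d+O(1).$$
This quantity is $O(a)$, so the factor $1+1/a$ adds only $O(1)$. $\square$

The same counters give a simple mechanism for approximate DP, which we will need for Theorem 1.3.

**Proposition 3.4.** *For $\delta\in(0,1]$, summation over $\{0,1\}^d$ has a $(0,\delta)$-DP mechanism that reads $\lceil\log_2(1/\delta)\rceil$ bits and is $(2^{d+1}/\delta,0)$-accurate.*

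*Proof.* Let $T=2^{\lceil\log_2(1/\delta)\rceil}$. Draw $c$ uniformly from $\{0,\dots,T-1\}$ and output
$$T\sum_{u\in\{0,1\}^d}u\,\lfloor(h_u+c)/T\rfloor .$$
The error is at most $T2^d$. Inserting a row changes the output for at most one value of $c$. $\square$

We turn to the proof of Theorem 3.1. It has two parts: a private mechanism yields a rounding scheme, and a rounding scheme yields a private mechanism with low entropy.

**Lemma 3.5.** *Under the hypotheses of Theorem 3.1, there is a $(K,10\varepsilon_0)$-rounding scheme $f$ with $K=O(\varepsilon_0^{-2}\log^6N)$ and $f(h)\in A(h)$ for all $h$.*

**Lemma 3.6.** *Let $f$ be a $(K,\kappa)$-rounding scheme with $\kappa>0$, and let $a\ge1$. There is an $(8a\kappa)$-DP mechanism $M$ with $H(M)\le(1+1/a)\log_2(2K)$. For all $h$ and $\beta\in(0,1]$, with probability at least $1-\beta$,*
$$M(h)\in f\!\left(B\!\left(h,\frac{\ln(2K/\beta)}{2a\kappa}\right)\right).$$

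*Proof of Theorem 3.1.* Apply Lemma 3.6 to the scheme from Lemma 3.5, with $\kappa=10\varepsilon_0$. Then implement the resulting mechanism using Lemma 2.2. $\square$

*Proof of Lemma 3.6.* Following [GKKM26], we use the exponential mechanism [MT07], scoring each output by the distance to its cell. For $y$ in the image of $f$, let $t_y(h)$ be the distance from $h$ to $f^{-1}(y)$. Put $w_y=e^{-2\kappa t_y(h)}$. Then
$$Z:=\sum_yw_y=\int_0^\infty2\kappa e^{-2\kappa\rho}\,|f(B(h,\rho))|\,d\rho\le2K.$$

> **Mechanism $M(h)$:** output $y$ with probability $w_y^{a+1}/W$, where $W=\sum_yw_y^{a+1}$.

Since $w_{f(h)}=1$, we have $1\le W\le Z$. Each $t_y$ is $1$-Lipschitz. Between adjacent histograms, the numerator and the denominator therefore each change by a factor of at most $e^{2(a+1)\kappa}$. The privacy loss is at most $4(a+1)\kappa\le8a\kappa$.

Let $Y=M(h)$. The accuracy claim follows from
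$$\Pr[t_Y(h)>\rho]\le e^{-2a\kappa\rho}Z\le2Ke^{-2a\kappa\rho}.$$

For the entropy, put $\mu=\mathbb E\log_2(1/w_Y)$, which is finite by this tail bound. The definition of $M$ gives
$$H(Y)=\log_2W+(a+1)\mu\ge(a+1)\mu .$$
Gibbs' inequality, applied with the distribution $w_y/Z$, gives $H(Y)\le\log_2Z+\mu$. Together these imply $\mu\le(\log_2Z)/a$, and so $H(Y)\le(1+1/a)\log_2Z$. $\square$

Lemma 3.5 rests on the following selection lemma, which we prove at the end of the section.

**Lemma 3.7** (List selection). *Let $N,m\ge2$ and $r\ge1$ be integers. Suppose each $h\in\mathbb Z^N$ has a list $V(h)\subseteq[m]$ with $|V(h)|\ge m/16$. Then there is a function $\varphi\colon\mathbb Z^N\to[m]$, with $\varphi(h)\in V(h)$ for all $h$, that takes $O(r^2\log^4(Nm))$ values on every set of $\ell_1$ diameter at most $r$.*

*Proof of Lemma 3.5.* Regard $\mathcal H$ as a subset of $\mathbb Z^N$ by padding with zeros.

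*Step 1: correlated sampling.* Let $p_h$ be the distribution of $M_0(h)$. By (1), all the $p_h$ have the same support. Draw an independent rate-$1$ exponential variable $E_y$ for each $y$ in this support, and set
$$g(h)=\arg\min_y E_y/p_h(y).$$
This is the standard exponential-clocks coupling (see [BNS13]). Almost surely $g$ is well defined on all of $\mathcal H$, and $g(h)$ has distribution $p_h$.

Suppose $g(h')=y$ for some $h'\in B(h,\rho)$. By (1), for all $y'\ne y$,
$$\frac{E_y}{e^{2\varepsilon_0\rho}p_h(y)}\le\frac{E_{y'}}{p_h(y')}.$$
The probability of these inequalities is
$$\frac{e^{2\varepsilon_0\rho}p_h(y)}{e^{2\varepsilon_0\rho}p_h(y)+1-p_h(y)}\le e^{2\varepsilon_0\rho}p_h(y).$$
Summing over $y$ gives $\mathbb E|g(B(h,\rho))|\le e^{2\varepsilon_0\rho}$. Hence
$$Z_h=\int_0^\infty4\varepsilon_0e^{-4\varepsilon_0\rho}\,|g(B(h,\rho))|\,d\rho$$
has expectation at most $2$. Since balls grow with $\rho$, we also have $Z_h\ge e^{-4\varepsilon_0\rho}|g(B(h,\rho))|$ for every $\rho$.

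Say that $g$ *serves* $h$ if $g(h)\in A(h)$ and
$$|g(B(h,\rho))|\le8e^{4\varepsilon_0\rho}\quad\text{for all }\rho\ge0. \tag{2}$$
Markov's inequality gives $\Pr[Z_h>8]\le1/4$. So $g$ serves any fixed $h$ with probability at least $1/4$.

*Step 2: finite lists.* Let $L=N^4$ and $Q=2N(2L+1)$. For $i\in[2N]$, let *grid $i$* be the partition of $\mathbb Z^N$ into the cubes
$$\{0,\dots,Q-1\}^N+i(2L+1)(1,\dots,1)+Qv,\qquad v\in\mathbb Z^N.$$
Call $h$ *padded* in grid $i$ if its $\ell_\infty$ ball of radius $L$ lies in one cube. If $h$ is not padded, some coordinate of $h$ is within $L$ of $i(2L+1)$ modulo $Q$. A given coordinate can satisfy this for only one $i$. So every $h$ is padded in at least $N$ grids.

Put $m_0=\lceil33N\ln Q\rceil$. Among $m_0$ independent copies of $g$, fewer than $m_0/8$ serve a given $h$ with probability at most $e^{-m_0/32}<Q^{-N}$, by a Chernoff bound. As in Newman's argument [New91], a union bound now lets us fix functions $g_{C,1},\dots,g_{C,m_0}$ for every cube $C$, so that each $h\in C\cap\mathcal H$ is served by at least $m_0/8$ of them.

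The labels are the $m=2Nm_0$ pairs $(i,j)\in[2N]\times[m_0]$. Write $C_i(h)$ for the cube of grid $i$ containing $h$. For $h\in\mathcal H$, set
$$V(h)=\{(i,j):h\text{ is padded in grid }i\text{ and }g_{C_i(h),j}\text{ serves }h\}.$$
Then $|V(h)|\ge Nm_0/8=m/16$. Give the points outside $\mathcal H$ the full list.

*Step 3: selection.* Apply Lemma 3.7 with $r=\lceil(\ln m)/\varepsilon_0\rceil$. Since $m=O(N^2\log N)$, the resulting $\varphi$ takes at most $k=O(\varepsilon_0^{-2}\log^6N)$ values on every set of diameter at most $r$. When $\varphi(h)=(i,j)$, define
$$f(h)=g_{C_i(h),j}(h).$$
By construction, $f(h)\in A(h)$. It remains to bound $|f(B)|$ for a ball $B=B(h,\rho)$.

If $2\rho\ge L$, then $\sqrt{2\rho}\ge N^2\ge N/\varepsilon_0$. Using $\ln(1+t)\le\sqrt t$,
$$|f(B)|\le|B|\le(2\rho+1)^N\le e^{N\sqrt{2\rho}}\le e^{2\varepsilon_0\rho}.$$

Now let $2\rho<L$. The number of labels used on $B$ is at most $k$ if $2\rho\le r$, and at most $m\le e^{\varepsilon_0r}\le e^{2\varepsilon_0\rho}$ otherwise.

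Fix a label $(i,j)$ used at some $h'\in B$. Since $h'$ is padded in grid $i$, all of $B$ lies in $C_i(h')$. So all points of $B$ with this label use the same function $g_{C_i(h'),j}$. That function serves $h'$, and $B\subseteq B(h',2\rho)$. By (2), it takes at most $8e^{8\varepsilon_0\rho}$ values on $B$.

In all cases $|f(B)|\le8k\,e^{10\varepsilon_0\rho}$, so we may take $K=8k$. $\square$

*Proof of Lemma 3.7.* Distances are $\ell_1$ unless stated otherwise. A ball of integer radius $\rho$ has at most $(2N+1)^\rho$ points. Set
$$\lambda=\lceil\ln((2N+1)m)\rceil,\qquad s=144r^2\lambda^2,\qquad D=3s\lambda,\qquad J=400s\lambda^2 .$$
We will use at most $8J=O(r^2\lambda^4)$ labels on each set of diameter at most $r$. This is automatic if $m\le8J$, so assume $m>8J$.

Each constraint on $\varphi$ involves finitely many points. By compactness of $[m]^{\mathbb Z^N}$, it suffices to construct $\varphi$ on an arbitrary finite set $\Lambda\subseteq\mathbb Z^N$.

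*Step 1: the fields.* Let $\zeta_{i,u}$, for $i\in[m]$ and $u\in\mathbb Z^N$, be independent standard Gaussians. Define
$$\xi_i(h)=s^{-N/2}\sum_{u\in h+[s]^N}\zeta_{i,u}.$$
The fields $\xi_1,\dots,\xi_m$ are independent. Each has unit variance and covariance $c(h,h')=\prod_j\max\{0,\,1-|h_j-h'_j|/s\}$. Therefore
$$\max\Big\{0,\,1-\frac{\|h-h'\|_1}{s}\Big\}\le c(h,h')\le e^{-\|h-h'\|_1/s}. \tag{3}$$
Since $D-2r\ge2s\lambda$, points at distance at least $D-2r$ have covariance at most
$$\eta:=e^{-2\lambda}\le(Nm)^{-2}.$$

Let $G$ be a standard Gaussian, and define $\tau$ by $\Pr[G\ge\tau]=J/m$. As $1/m\le J/m<1/8$, we have $1<\tau\le\sqrt{2\lambda}$. Put $\gamma=1/(3\sqrt\lambda)$. The Gaussian hazard rate (density divided by upper tail) at $t\ge0$ is at most $t+1$, and $\gamma(\tau+1)<1$. Thus
$$\Pr[G\ge\tau-\gamma]\le eJ/m. \tag{4}$$

Call a point $h$ *bad* if at least one of the following holds, and *good* otherwise:

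- **(B1)** No $i\in V(h)$ has $\xi_i(h)\ge\tau$.
- **(B2)** At least $6J$ labels $i$ have $\xi_i(h)\ge\tau-\gamma$.
- **(B3)** At least $J$ labels $i$ have $\xi_i(h')-\xi_i(h)\ge\gamma$ for some $h'$ within distance $r$ of $h$. Here $h'$ may depend on $i$.

*Step 2: separated points are rarely all bad.* Fix $N$ points with pairwise distances at least $D$.

First consider the event $F$ that each of them satisfies (B1) or (B2). It depends on the $mN$ field values at these points. Let $P$ be the joint law of these values, and $P_0$ the law of $mN$ independent standard Gaussians.

Under $P_0$, a given point satisfies (B1) with probability at most $(1-J/m)^{m/16}\le e^{-J/16}$. By (4) and the exponential Markov inequality, it satisfies (B2) with probability at most $e^{(e-1)eJ-6J}\le e^{-J}$. Hence
$$P_0(F)\le(2e^{-J/16})^N .$$

The off-diagonal entries in each row of the covariance matrix of $P$ sum to at most $N\eta\le1/(Nm)$. So its eigenvalues are $1+\mu_j$ with $|\mu_j|\le1/(Nm)$. Integrating in an eigenbasis gives
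$$\mathbb E_{P_0}\Big[\Big(\frac{dP}{dP_0}\Big)^2\Big]=\prod_{j=1}^{mN}(1-\mu_j^2)^{-1/2}\le\exp\Big(\sum_j\mu_j^2\Big)\le e.$$
By Cauchy–Schwarz, and since $J\ge160$,
$$P(F)\le\sqrt e\,(2e^{-J/16})^{N/2}\le e^{-JN/40}. \tag{5}$$

Next consider the event that all $N$ points satisfy (B3). A certificate for it names $J$ distinct labels at each point $h$, and a point $h'$ for each such label. There are at most $(m(2N+1)^r)^{JN}\le e^{r\lambda JN}$ certificates.

For a fixed certificate, let $S$ be the sum of its $JN$ increments $\xi_i(h')-\xi_i(h)$. By (3), each increment has variance at most $2r/s$. Increments with different labels are independent. Each increment shares its label with fewer than $N$ others, all based at other points, and its covariance with each of these is at most $2\eta$. Since $2N\eta\le2/m\le2r/s$,
$$\operatorname{Var}(S)\le4rJN/s .$$
The certificate can hold only if $S\ge\gamma JN$. As $S$ is a centered Gaussian,
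$$\Pr[S\ge\gamma JN]\le\exp\Big(-\frac{\gamma^2sJN}{8r}\Big)=e^{-2r\lambda JN}.$$
A union bound over certificates gives
$$\Pr[\text{all }N\text{ points satisfy (B3)}]\le e^{-r\lambda JN}\le e^{-JN/40}. \tag{6}$$

Among any $2N$ bad points, either $N$ satisfy (B3), or $N$ each satisfy (B1) or (B2). By (5) and (6), any $2N$ points with pairwise distances at least $D$ are therefore all bad with probability at most $2\cdot4^Ne^{-JN/40}$.

*Step 3: bad clusters are small.* A *witness rooted at $h$* is a sequence $h^1=h,h^2,\dots,h^{2N}$ with pairwise distances at least $D$, in which each point after the first is within $D+r$ of an earlier one. The number of witnesses rooted at $h$ is at most
$$\big(2N(2N+1)^{D+r}\big)^{2N}\le e^{2N\lambda(D+r+1)}\le e^{8Ns\lambda^2}.$$
Let $\mathcal E_h$ be the event that some witness rooted at $h$ consists entirely of bad points. Since $J/40=10s\lambda^2$,
$$\Pr[\mathcal E_h]\le2\cdot4^Ne^{-2Ns\lambda^2}\le e^{-Ns\lambda^2}.$$

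The event $\mathcal E_h$ is determined by the variables $\zeta_{i,u}$ with $\|u-h\|_\infty\le\rho_0$, where
$$\rho_0=2N(D+r)+r+s\le9Ns\lambda\le Nm/8 .$$
So it is mutually independent of all the $\mathcal E_{h'}$ with $\|h'-h\|_\infty>2\rho_0$. The remaining $h'$, including $h$, number at most $(4\rho_0+1)^N\le e^{\lambda N}$. By Lemma 2.4, we can fix the fields so that no $\mathcal E_h$ with $h\in\Lambda$ occurs.

Join two bad points of $\Lambda$ if their distance is at most $r$, and call the connected components *clusters*. We claim that every cluster has at most $e^{4s\lambda^2}$ points.

To see this, start from any point $h^1$ of the cluster and choose further points greedily. Suppose some point of the cluster is at distance at least $D$ from all points chosen so far. Walk to it from $h^1$ within the cluster, in steps of length at most $r$, and choose the first point of the walk with that property. Its predecessor is within $D$ of a chosen point, so the new point is within $D+r$ of one.

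The process stops before $2N$ points are chosen, because $\mathcal E_{h^1}$ does not occur. The cluster is then covered by fewer than $2N$ balls of radius $D$. Its size is at most $2N(2N+1)^D\le e^{4s\lambda^2}$, as claimed.

*Step 4: the labeling.* Give each good point $h\in\Lambda$ a label $i\in V(h)$ with $\xi_i(h)\ge\tau$. One exists because (B1) fails.

A sample of $J$ independent uniform labels misses a given list with probability at most $e^{-J/16}=e^{-25s\lambda^2}$. By Step 3 and a union bound, each cluster has a set of at most $J$ labels that meets the lists of all its points. Label the points of the cluster from that set.

Finally, let $T\subseteq\Lambda$ have diameter at most $r$. Its bad points lie in a single cluster, so they use at most $J$ labels. Suppose $T$ contains a good point $h$, and let $i$ be the label of any good $h'\in T$. Since $\xi_i(h')\ge\tau$, either $\xi_i(h)\ge\tau-\gamma$ or $\xi_i(h')-\xi_i(h)\ge\gamma$. Both (B2) and (B3) fail at $h$, so there are fewer than $7J$ such labels. In total, $T$ receives at most $8J$ labels. $\square$

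## 4 Lower bound for summation

We prove the lower bound for distributions indexed by a grid, which covers both the bounded and the unbounded setting.

**Theorem 4.1.** *Let $k,n\ge1$, $\alpha<n/2$, and $\beta<1$. For each $v\in\{0,\dots,n\}^k$, let $P_v$ be a discrete distribution on $\mathbb R^k$. Suppose that:*

1. *$\Pr_{Y\sim P_v}[\|Y-v\|_\infty>\alpha]\le\beta$ for every $v$;*
2. *$P_v(S)\le e^\varepsilon P_{v'}(S)+\delta$ for every set $S$, whenever $\|v-v'\|_1=1$.*

*Then*
$$\max_vH(P_v)\ge(1-\beta)\log_2(k+1)-1-6k(\varepsilon^2+\delta).$$

For $\delta\in[0,1]$, write $K^*=\min\{d,1/\varepsilon^2,1/\delta\}$, with $1/0=\infty$.

**Corollary 4.2.** *Let $M$ be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate for summation, with $\beta<1$, in either of the following settings:*

1. *bounded DP on $n$ rows, with $\mathcal X=\{0,1\}^d$ and $\alpha<n/2$;*
2. *unbounded DP, with $\mathcal X\supseteq\{e_1,\dots,e_d\}$ and $\alpha<\infty$.*

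*Then $R(M)\ge(1-\beta)\log_2K^*-13$.*

*Proof.* Take $k=\lfloor K^*\rfloor$. In the first setting, use the embedding of [CSV25]: the dataset for $v$ has ones in the first $v_i$ rows of column $i$, for $i\le k$, and zeros elsewhere. In the second setting, choose an integer $n>2\alpha$, and let the dataset for $v$ consist of $v_i$ copies of $e_i$ for each $i\le k$, in sorted order.

In both cases, neighboring grid points give adjacent datasets. Let $P_v$ be the law of the first $k$ output coordinates. Apply Theorem 4.1 and Lemma 2.2, using $k+1\ge K^*$ and $k(\varepsilon^2+\delta)\le2$. $\square$

**Corollary 4.3.** *For $0<\beta\le1/\log_2d$, the quantity $R^*$ of Theorem 1.3 satisfies*
$$\log_2K^*-14\le R^*\le\log_2K^*+8\log_2\log_2d+O(1).$$

*Proof.* The lower bound is Corollary 4.2, since $\beta\log_2K^*\le1$. For the upper bound, use [CSV25, Corollary 3.2] if $K^*=d$, Corollary 3.3 with $\ell=1$ if $K^*=1/\varepsilon^2$, and Proposition 3.4 if $K^*=1/\delta$. $\square$

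*Proof of Theorem 4.1.* For $w\in[0,n]^k$, let $U$ have independent coordinates with $U_i\in\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$ and $\mathbb EU_i=w_i$. The law of $U$ is continuous in $w$. Draw $Y\sim P_U$, and define $\Sigma\in\{0,1\}^k$ by $\Sigma_i=\mathbf 1[Y_i\ge n/2]$. Let $G$ be the event $\|Y-U\|_\infty\le\alpha$.

*Some $w$ makes $H(\Sigma)$ large.* For $\sigma\in\{0,1\}^k$, put $q_\sigma(w)=\Pr[G\text{ and }\Sigma=\sigma]$. These functions are continuous, and their sum lies in $[1-\beta,1]$. The closed sets
$$C_\sigma=\{w:q_\sigma(w)=\max_{\sigma'}q_{\sigma'}(w)\}$$
cover the cube, and $q_\sigma>0$ on $C_\sigma$.

Since $\alpha<n/2$, the function $q_\sigma$ vanishes on the face $w_i=0$ if $\sigma_i=1$, and on the face $w_i=n$ if $\sigma_i=0$. So no $C_\sigma$ meets two opposite faces.

By Lemma 2.5, some $w$ lies in $k+1$ of these sets. Fix this $w$. The maximum of $q_\sigma(w)$ is attained at least $k+1$ times, so it is at most $1/(k+1)$. Therefore
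$$H(\Sigma)+1\ge H(\Sigma,\mathbf 1_G)\ge\sum_\sigma q_\sigma(w)\log_2\frac1{q_\sigma(w)}\ge(1-\beta)\log_2(k+1). \tag{7}$$

*Little of this entropy comes from $U$.* The coordinates of $U$ are independent, so the chain rule gives
$$I(U;\Sigma)\le\sum_{i=1}^kI(U_i;\Sigma\mid U_{-i}).$$
The $i$-th term is zero if $w_i$ is an integer. Otherwise, fix $U_{-i}$. Let $\pi_0,\pi_1$ be the laws of $\Sigma$ under the two values of $U_i$, which have probabilities $1-\theta$ and $\theta$. Relative entropy is at most the $\chi^2$ divergence. So the conditional mutual information, in nats, is at most
$$\sum_\sigma\frac{\theta(1-\theta)\,(\pi_1(\sigma)-\pi_0(\sigma))^2}{\theta\pi_1(\sigma)+(1-\theta)\pi_0(\sigma)}\le\sum_\sigma\frac{(\pi_1(\sigma)-\pi_0(\sigma))^2}{\max\{\pi_0(\sigma),\pi_1(\sigma)\}},$$
where terms with $\pi_0(\sigma)=\pi_1(\sigma)=0$ are omitted.

Put $b_\sigma=\max\{0,\pi_1(\sigma)-e^\varepsilon\pi_0(\sigma)\}$. The second hypothesis gives $\sum_\sigma b_\sigma\le\delta$. We also have $b_\sigma\le\pi_1(\sigma)$ and
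$$\pi_0(\sigma)\ge e^{-\varepsilon}(\pi_1(\sigma)-b_\sigma)\ge(1-\varepsilon)\pi_1(\sigma)-b_\sigma .$$
So a term with $\pi_1(\sigma)\ge\pi_0(\sigma)$ is at most
$$\frac{(\varepsilon\pi_1(\sigma)+b_\sigma)^2}{\pi_1(\sigma)}\le2\varepsilon^2\pi_1(\sigma)+2b_\sigma .$$
These terms sum to at most $2(\varepsilon^2+\delta)$. By symmetry, so do the others. Converting to bits,
$$I(U;\Sigma)\le\frac{4k(\varepsilon^2+\delta)}{\ln2}\le6k(\varepsilon^2+\delta). \tag{8}$$

Since $\Sigma$ is a function of $Y$,
$$\max_vH(P_v)\ge H(\Sigma\mid U)=H(\Sigma)-I(U;\Sigma).$$
The theorem follows from (7) and (8). $\square$
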